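# The Price of Adaptive Contamination in Statistical Learning: A Logarithm of the Domain Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who inspects a training sample before corrupting an $\varepsilon$ fraction of it can do more harm than one who only perturbs the distribution. Blanc and Valiant showed that on a finite domain $\mathcal Z$ the difference can be paid for with data: at constant accuracy, $O(m^4\log^2|\mathcal Z|)$ adaptively corrupted observations can replace $m$ obliviously corrupted ones. We determine the optimal price for risk minimization with a bounded loss, assuming neither convexity nor uniform convergence. Among problems with a power-law learning curve that need $m(\alpha)$ clean observations for excess risk $\alpha$, the worst-case number of adaptively corrupted observations needed is of order $m(\alpha)(1+\varepsilon\log|\mathcal Z|/\alpha)$. This holds whenever $\alpha\gtrsim\varepsilon$, $m(\alpha)\gtrsim1/\varepsilon$ and $\log|\mathcal Z|\gtrsim\log m(\alpha)$. At the optimal accuracy $\alpha\asymp\varepsilon$, adaptivity therefore costs a factor $\Theta(\log|\mathcal Z|)$. The upper bound rests on a general form of Occam's razor: above the learning rate of the problem, a near-minimizer of the empirical risk with description length $K$ pays $K/n$ rather than $\sqrt{K/n}$.

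## 1 Introduction

Risk minimization is the common form of classification, regression, clustering and stochastic optimization. Given a hypothesis class $\mathcal H$, a domain $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, a learner sees a sample from an unknown distribution $P$. It looks for a hypothesis with small excess risk
$$\mathfrak R(h)=L_P(h)-\inf_{h'\in\mathcal H}L_P(h'),\qquad L_P(h)=\mathbb E_{z\sim P}\,\ell(h,z).$$

There are two standard models of corrupted data. An *oblivious* adversary replaces $P$ by a distribution within total variation distance $\varepsilon$. This adds at most $2\varepsilon$ to the excess risk of any distribution-free learner. An *adaptive* adversary reads the sample and then rewrites an $\varepsilon$ fraction of it. If empirical risks converge uniformly, this too adds only $2\varepsilon$ to the usual bound for empirical risk minimization. Many problems, however, are learnable without uniform convergence, or long before it sets in [10, 15]. In such problems the outliers can carry information about the clean observations and lead the learner to a hypothesis that overfits them.

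Blanc and Valiant [4] proved that a larger sample compensates for adaptivity in any task on a finite domain. Their bound is quartic in the original sample size and quadratic in $\log|\mathcal Z|$, and they showed that some polynomial loss is unavoidable for estimation. Their lower bound involving $\log|\mathcal Z|$ concerns one particular reduction rather than a task. This leaves open how many more observations an adaptive adversary can force a *learner* to use.

We answer this question up to constant factors. Our contributions are the following.

- We prove an Occam bound with a fast rate that holds in every learnable problem (Theorem 3). For a finite class, it shows that empirical risk minimization exceeds a constant multiple of the averaged optimal learning rate by at most $O(\log|\mathcal H|/n)$.

- We show that a learner with excess risk $r(m)$, run on $m$ bootstrap draws from $n$ corrupted observations, has excess risk of order
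$$r(m)+\bar r(n)+\varepsilon+\frac{\varepsilon m\log(|\mathcal Z|/\varepsilon)}{n}$$
(Theorem 4). Here $\bar r$ is the averaged learning curve, which is comparable to $r$ for power laws.

- We construct finite learning problems on which no algorithm does better (Theorem 5). This identifies the worst-case sample complexity as
$$m(\alpha)\Big(1+\frac{\varepsilon\log|\mathcal Z|}{\alpha}\Big) \tag{1}$$
in the range given in Corollary 2. That range includes all accuracies $\varepsilon\lesssim\alpha\lesssim\sqrt\varepsilon$.

Section 2 describes the model and the procedure. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

**Notations:** We write $[n]=\{1,\dots,n\}$, $Pg=\int g\,dP$, and $P_n$ for the empirical measure of $n$ independent draws from $P$. For a sample $S$, the empirical risk is $L_S$ and the empirical excess risk is $\widehat{\mathfrak R}_S(h)=L_S(h)-\inf_{h'\in\mathcal H}L_S(h')$. We put $L^*=\inf_hL_P(h)$. Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

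### 1.1 Related Works

Adaptive corruption entered learning theory as nasty noise [6]. Guarantees that assume nothing about the outliers usually come from uniform control of the class, as for median-of-means minimizers [13], or of its gradients [9, 11].

The general comparison of the two adversaries was posed by Blanc, Lange, Malik and Tan [3], who treated additive corruption and statistical query algorithms. The closest work to ours is [4]. Suppose that each observation has at most $q$ possible replacements. They show that subsampling from $O(m^4\log^2q/\eta^4)$ points reproduces the oblivious guarantee of any $m$-sample algorithm up to $\eta$. They also show that this form of simulation needs $\tilde\Omega(m\log q)$ points. Polynomial separations between the two adversaries are known for mean testing [7] and support size estimation [4]. Lechner, Bie and Kamath [12] separate them for distribution learning on an infinite domain.

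Learnability without uniform convergence was studied by Shalev-Shwartz, Shamir, Srebro and Sridharan [15]. They used subsampling to show that learnability makes the optimal risk estimable, with a polynomial loss in the rate. Our Theorem 1 iterates their idea to remove that loss.

Carmon, Livni and Yehudayoff [8] proved that empirical risk minimizers for convex Lipschitz losses in dimension $d$ need only $\tilde O(d/\alpha+1/\alpha^2)$ observations. Their proof uses Bregman divergences. Theorem 3 shows that the phenomenon follows from learnability alone. Our proof uses the Bernoulli theorem of Bednorz and Latała [2] and localization by reweighting [1]. The decomposition theorem for empirical processes [16] is related, but it requires two-sided deviation bounds, and learnability supplies only one side.

Our lower bound borrows from [10, 15] the idea of a bad direction that every sampled constraint happens to miss.

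### 1.2 Motivation and a Proof of Concept Result

Suppose that some observations are *keys*, each displaying a name, and that a hypothesis is rewarded for listing the names that occur. The other observations are *tests*, each of which rejects half of all spurious names. A hypothesis is punished if it lists a rejected name.

An oblivious adversary gains nothing by planting a name, because a few tests expose it. An adaptive adversary can plant a name that passes every test in the sample. A name of $b$ bits can be made to pass about $b$ tests, so it can conceal a risk of about $b/n$. A learner that needs $m$ observations takes in about $\varepsilon m$ outliers. This suggests a total damage of $\varepsilon mb/n$, and Section 4 makes the suggestion precise.

In the other direction, those $\varepsilon m$ outliers can pass at most about $K=\varepsilon mb$ bits to the learner. Standard Occam and mutual information bounds [14, 17] turn this into an error of $\sqrt{K/n}$, and discarding the training block costs a further $m/n$. At accuracy $\varepsilon$, these bounds ask for $1/\varepsilon$ times more data than (1). Most of Section 3 is devoted to removing this factor.

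## 2 Learning from a Bootstrap Block

### 2.1 Problem Setup

A learner is a randomized map from samples to $\mathcal H$. A clean sample $S=(z_1,\dots,z_n)$ is drawn from $P^n$. The adversary knows $P$, $S$ and the learner, but not the learner's random bits. It produces $S'=(z_1',\dots,z_n')$, possibly at random, with $z_i'\ne z_i$ for at most $\varepsilon n$ indices. The learner receives $S'$ and is judged by its expected excess risk under $P$.

As in [4], we allow a restriction on the replacements: a point $z$ can only be changed into a member of a set $\mathcal N(z)\ni z$. Unrestricted contamination is the case $\mathcal N(z)=\mathcal Z$. For label flipping, $\mathcal N(z)$ consists of the relabelings of $z$.

### 2.2 The Procedure

Let $A_m$ be a learner designed for $m$ clean observations.

> **Algorithm 1.**
> **Input:** the corrupted sample $S'$ and a block size $1\le m\le n/2$.
> Draw $I_1,\dots,I_m$ independently and uniformly from $[n]$.
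> **Output:** $\hat h=A_m(z'_{I_1},\dots,z'_{I_m})$.

This is the subsampling filter of [3, 4], used with replacement. It makes one call to $A_m$ and does not need to know the sets $\mathcal N(z)$. Only the analysis is new.

## 3 Theoretical Properties

### 3.1 Notation and Setup

We make the following assumptions.

**A1.** The sets $\mathcal H$ and $\mathcal Z$ are countable, and $\ell$ takes values in $[0,1]$.

**A2.** The problem has *rate* $r$. That is, $r:\{0,1,\dots\}\to[0,1]$ is nonincreasing, $r(0)=1$, and for each $m\ge1$ some learner $A_m$ has expected excess risk at most $r(m)$ on $m$ clean observations from every distribution.

**A3.** We have $0<\varepsilon\le1/2$, and $|\mathcal N(z)|\le q$ for all $z$, where $q\ge2$.

Countability serves to avoid questions of measurability. Define the averaged rate
$$\bar r(n)=\frac1{\sqrt n}+\frac1n\sum_{m=0}^{n-1}r(m).$$
Then $r\le\bar r$, the function $\bar r$ is nonincreasing, and $n\bar r(n)$ is nondecreasing. For $r(m)=\min\{1,(D/m)^a\}$ with $D\ge1$ and $0<a\le1/2$, we have
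$$\bar r(n)\le4(D/n)^a. \tag{2}$$

We use three known results. For $T\subset\mathbb R^m$, let
$$\mathsf b(T)=\mathbb E\sup_{t\in T}\sum_i\sigma_it_i,\qquad \mathsf g(T)=\mathbb E\sup_{t\in T}\sum_i\gamma_it_i,$$
where the $\sigma_i$ are independent signs and the $\gamma_i$ are independent standard Gaussians. Recall that $\mathsf b(T)\le\sqrt{\pi/2}\,\mathsf g(T)$.

- **Bernoulli theorem [2].** There is a universal $C_0$ such that every bounded $T$ satisfies $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\le C_0\mathsf b(T)$ and $\mathsf g(T_2)\le C_0\mathsf b(T)$.
- **Sudakov–Fernique inequality [5].** If two centered Gaussian vectors satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(X'_i-X'_j)^2$ for all $i,j$, then $\mathbb E\max_iX_i\le\mathbb E\max_iX'_i$.
- **Bounded differences [5].** If a function of $n$ independent variables changes by at most $\delta$ when one variable changes, its variance is at most $n\delta^2/4$.

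### 3.2 Bounds on the Empirical Optimum

In a learnable problem an empirical minimizer may be a poor hypothesis, but the empirical *minimum* is accurate. Put
$$\Delta(n)=L^*-\mathbb E_{S\sim P^n}\inf_hL_S(h)\ge0.$$

**Theorem 1.** *Under A1–A2, $\Delta(n)\le4\bar r(n)$ for every $P$ and $n$.*

*Proof.* Let $F(k)=\max_{1\le u\le k}u\Delta(u)$. Draw $S\sim P^N$, and let $h$ be the output of $A_m$ on $m$ bootstrap draws from $S$. Applying A2 to the empirical distribution of $S$ gives
$$\mathbb EL_S(h)\le L^*-\Delta(N)+r(m).$$
Now condition on the bootstrap indices, and suppose that $u\le m$ of them are distinct. The total loss of $h$ on these $u$ points is at least their smallest possible total loss, whose mean is $u(L^*-\Delta(u))$. The other $N-u$ points are independent of $h$, so each has expected loss at least $L^*$. Hence $N\,\mathbb EL_S(h)\ge NL^*-F(m)$, and so
$$N\Delta(N)\le Nr(m)+F(m).$$
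It follows that $F(2^{j+1})\le F(2^j)+2^{j+1}r(2^j)$. Also $F(1)\le1$, which settles the case $n=1$. For $2^k<n\le2^{k+1}$, monotonicity of $r$ gives
$$n\Delta(n)\le1+\sum_{j=0}^k2^{j+1}r(2^j)\le1+4\sum_{m=1}^{2^k}r(m)\le4n\bar r(n).\qquad\square$$

### 3.3 Bounds on One-Sided Deviations

Theorem 1 will bound the lower deviations of near-optimal hypotheses, but only by a constant multiple of their excess risk. We need that constant to be small. The next theorem shows that for a finite class, enlarging the sample shrinks lower deviations as it would for a Gaussian process.

**Theorem 2.** *Let $\mathcal G$ be a class of at most $e^K$ functions $\mathcal Z\to[-1,1]$, with $0\in\mathcal G$ and $K\ge1$. Let $V_k=\mathbb E\max_{g\in\mathcal G}(P-P_k)g$. Then for all $m\le n$,*
$$V_n\le C\sqrt{\frac mn}\Big(V_m+\frac1{\sqrt m}+\frac Km\Big).$$

*Proof.* Put $\tilde g(z,z')=g(z')-g(z)\in[-2,2]$. For a probability measure $\nu$ on $\mathcal Z^2$, let $d_\nu(g,g')^2=\nu(\tilde g-\tilde g')^2$. For $\mathcal A\subset\mathcal G$, let $w_\nu(\mathcal A)=\mathbb E\max_{g\in\mathcal A}X_g$, where $X$ is the centered Gaussian process with covariance $\nu(\tilde g\tilde g')$. Write $Q=P\otimes P$, and let $Q_k$ be the empirical measure of $k$ independent pairs $(z_i,z_i')\sim Q$.

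*Step 1: empirical and population widths.* Let $Y_k\ge0$ be the largest value of $d_{Q_k}^2-2d_Q^2$ or $d_Q^2-2d_{Q_k}^2$ over all pairs in $\mathcal G$. A variable $\xi\in[0,1]$ with mean $\mu$ satisfies $\mathbb Ee^{\lambda\xi}\le\exp(\mu(e^\lambda-1))$ for every real $\lambda$. Therefore
$$\mathbb Ee^{(\xi-2\mu)/2}\le1\qquad\text{and}\qquad\mathbb Ee^{(\mu-2\xi)/2}\le1.$$
Taking $\xi=(\tilde g-\tilde g')^2/16$ gives $\mathbb Ee^{kY_k/32}\le2e^{2K}$. Thus $\mathbb EY_k\le96K/k$ and $\mathbb E\sqrt{KY_k}\le10K/\sqrt k$.

Fix the pairs. Multiply either of the two Gaussian processes by $\sqrt2$, and add an independent $N(0,Y_k/2)$ variable at each index. The resulting increments dominate those of the other process. By the Sudakov–Fernique inequality, simultaneously for all nonempty $\mathcal A\subset\mathcal G$,
$$w_{Q_k}(\mathcal A)\le\sqrt2\,w_Q(\mathcal A)+\sqrt{KY_k},\qquad w_Q(\mathcal A)\le\sqrt2\,w_{Q_k}(\mathcal A)+\sqrt{KY_k}. \tag{3}$$
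Symmetrization and the first inequality give
$$V_n\le\sqrt{\frac{\pi}{2n}}\;\mathbb Ew_{Q_n}(\mathcal G)\le C\Big(\frac{w_Q(\mathcal G)}{\sqrt n}+\frac Kn\Big). \tag{4}$$

*Step 2: Gaussian and Bernoulli widths.* We claim that every $T\subset[-2,2]^m$ with $|T|\le e^K$ satisfies
$$\mathsf g(T)\le2C_0\mathsf b(T)+2K. \tag{5}$$
Inequalities of this type go back to Talagrand; see [16]. To prove (5), write each $t\in T$ as $t^1+t^2$ using the Bernoulli theorem. Let $\bar t$ be $t^2$ with its coordinates clipped to $[-2,2]$. Clipping is a contraction, so the vectors $\bar t$ have Gaussian width at most $C_0\mathsf b(T)$.

Moreover, $|t_i-\bar t_i|\le\min\{4,|t^1_i|\}$, so $\|t-\bar t\|_2^2\le4C_0\mathsf b(T)$. There are at most $e^K$ vectors $t-\bar t$. Their Gaussian width is thus at most $\sqrt{8KC_0\mathsf b(T)}\le2K+C_0\mathsf b(T)$. Adding the two bounds proves (5).

*Step 3: removing upper deviations.* Draw $m$ pairs, and let $P_m$ and $P_m'$ be the empirical measures of their first and second coordinates. Define
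$$\mathcal A=\Big\{g\in\mathcal G:\ \tfrac12(P_m+P_m')g-Pg\le m^{-1/2}\Big\}.$$
This random set contains $0$. By Chebyshev's inequality, it contains each fixed $g$ with probability at least $1/2$.

Let $X$ be the Gaussian process associated with $Q$, independent of the pairs, and let $\hat g$ maximize it over $\mathcal G$. Since $X_0=0$, we have $\max_{g\in\mathcal A}X_g\ge X_{\hat g}\mathbf 1\{\hat g\in\mathcal A\}$ and $X_{\hat g}\ge0$. Hence
$$w_Q(\mathcal G)\le2\,\mathbb Ew_Q(\mathcal A). \tag{6}$$
Every $g\in\mathcal A$ satisfies $(P'_m-P_m)g\le2(P-P_m)g+2m^{-1/2}$. Exchanging the two members of a pair leaves $\mathcal A$ unchanged. Therefore the set $T=\{(\tilde g(z_i,z_i'))_{i\le m}:g\in\mathcal A\}$ satisfies
$$\mathbb E\,\mathsf b(T)=m\,\mathbb E\max_{g\in\mathcal A}(P_m'-P_m)g\le2mV_m+2\sqrt m.$$
Note that $w_{Q_m}(\mathcal A)=\mathsf g(T)/\sqrt m$. Combining (6), the second inequality in (3), and (5), we obtain
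$$w_Q(\mathcal G)\le C\sqrt m\,\Big(V_m+\frac1{\sqrt m}+\frac Km\Big).$$
Insert this in (4), and use $K/n\le\sqrt{m/n}\,K/m$. $\square$

### 3.4 Uniform Concentration Bounds

We can now prove the Occam bound. It requires no margin or Bernstein condition, and the optimal risk need not be small.

**Theorem 3.** *Under A1–A2, for every $P$, every $n$ and every probability mass function $\pi$ on $\mathcal H$,*
$$\mathbb E_{S\sim P^n}\sup_{h:\,\pi(h)>0}\Big\{\mathfrak R(h)-2\widehat{\mathfrak R}_S(h)-\frac Cn\log\frac1{\pi(h)}\Big\}\le C\bar r(n).$$

*Proof.* First let $\mathcal H_0\subset\mathcal H$ be nonempty with $|\mathcal H_0|\le e^K$, where $K\ge1$. Put
$$W=\max_{h\in\mathcal H_0}\{\mathfrak R(h)-2\widehat{\mathfrak R}_S(h)\}.$$
Changing one observation changes $W$ by at most $4/n$, so $\operatorname{Var}W\le4/n$. We claim that
$$\mathbb EW\le C\big(\bar r(n)+K/n\big). \tag{7}$$

Let $\Lambda\ge2$ be a universal constant, chosen below. If $n<\Lambda$, then (7) follows from $W\le1\le\sqrt\Lambda\,\bar r(n)$. Otherwise, set
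$$m=\lceil n/\Lambda\rceil\le2n/\Lambda,\qquad\rho=4\bar r(m)+K/m\le4\Lambda\bar r(n)+\Lambda K/n.$$
Choose $h^*\in\mathcal H$ with $\mathfrak R(h^*)\le\rho$. Let $\mathcal G$ consist of $0$ and the functions
$$g_h=\frac{\rho}{\rho+\mathfrak R(h)}\big(\ell(h,\cdot)-\ell(h^*,\cdot)\big),\qquad h\in\mathcal H_0.$$
Every $g\in\mathcal G$ has $Pg\le\rho$. On a sample $T$ of size $m$, every $g\in\mathcal G$ also has $-P_mg\le\widehat{\mathfrak R}_T(h^*)$. By Theorem 1,
$$V_m\le\rho+\mathbb E\widehat{\mathfrak R}_T(h^*)=\rho+\mathfrak R(h^*)+\Delta(m)\le3\rho.$$
Since $|\mathcal G|\le e^{2K}$ and $m^{-1/2}\le\rho$, Theorem 2 gives $V_n\le6C\rho\sqrt{2/\Lambda}$. Fix $\Lambda$ so that this is at most $\rho/4$.

By Markov's inequality, with probability at least $1/2$ we have $(P-P_n)g_h\le\rho/2$ for all $h\in\mathcal H_0$. On that event,
$$\mathfrak R(h)-\rho-\widehat{\mathfrak R}_S(h)\le(P-P_n)\big(\ell(h,\cdot)-\ell(h^*,\cdot)\big)\le\tfrac12\big(\rho+\mathfrak R(h)\big),$$
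and so $W\le3\rho$. A mean exceeds a median by at most one standard deviation. Hence $\mathbb EW\le3\rho+2/\sqrt n$, which proves (7).

Now let $K_j=2^j\sqrt n$ for $j\ge0$. Let $W_j$ be the variable $W$ for the class $\{h:\pi(h)\ge e^{-K_j}\}$, which has at most $e^{K_j}$ members. We omit those $j$ for which the class is empty.

For a given $h$, the first class that contains it has $K_j\le\sqrt n+2\log(1/\pi(h))$. For this $j$,
$$\mathfrak R(h)-2\widehat{\mathfrak R}_S(h)\le\mathbb EW_j+\frac{K_j}n+\sum_i\Big(W_i-\mathbb EW_i-\frac{K_i}n\Big)_+.$$
By (7), the first two terms total at most $C\bar r(n)+(C/n)\log(1/\pi(h))$. The sum does not depend on $h$. Since $(x-y)_+\le x^2/(4y)$ for $y>0$, its expectation is at most $\sum_i1/K_i\le2/\sqrt n$. $\square$

Taking $\pi$ to be uniform gives the following.

**Corollary 1.** *Under A1–A2, any rule $\hat h$ with values in a fixed finite set $\mathcal H_0\subset\mathcal H$ satisfies*
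$$\mathbb E\,\mathfrak R(\hat h)\le2\,\mathbb E\,\widehat{\mathfrak R}_S(\hat h)+C\Big(\bar r(n)+\frac{\log|\mathcal H_0|}n\Big).$$

For convex Lipschitz losses on the unit ball of $\mathbb R^d$, we have $r(m)=O(m^{-1/2})$. Rounding an empirical minimizer to an $n^{-1/2}$-net then recovers, in expectation, the bound $O(n^{-1/2}+d\log n/n)$ of [8].

### 3.5 Inference under Adaptive Contamination

**Theorem 4.** *Under A1–A3, for every $P$, every adaptive adversary and every $1\le m\le n/2$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathfrak R(\hat h)\le4r(m)+8\varepsilon+C\Big(\bar r(n)+\frac{\varepsilon m\log(q/\varepsilon)}n\Big).$$

*Proof.* Let $U$ be the subsample of the *clean* sample $S$ at the distinct indices among $I_1,\dots,I_m$. Let $V$ be the rest of $S$. Their sizes satisfy $u\le m$ and $v=n-u\ge n/2$. Given the indices, $U$ and $V$ are independent samples from $P$.

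We first show that $\hat h$ nearly minimizes $L_V$. Apply A2 to the empirical distribution of $S'$. Since $|L_S-L_{S'}|\le\varepsilon$ on $\mathcal H$,
$$\mathbb EL_S(\hat h)\le\mathbb E\inf_hL_S(h)+r(m)+2\varepsilon\le L^*+r(m)+2\varepsilon.$$
On the other hand,
$$nL_S(\hat h)\ge u\inf_hL_U(h)+v\inf_hL_V(h)+v\,\widehat{\mathfrak R}_V(\hat h).$$
By Theorem 1 and the monotonicity of $k\bar r(k)$, the first two terms have total expectation at least $nL^*-8n\bar r(n)$. Therefore
$$\mathbb E\,\widehat{\mathfrak R}_V(\hat h)\le2r(m)+4\varepsilon+16\bar r(n). \tag{8}$$

Next we give $\hat h$ a short description. Condition on the indices, on $U$ and on the random seed of $A_m$. Form a random block whose entries are independent, and whose $i$-th entry is $z_{I_i}$ with probability $1-\varepsilon$ and is otherwise uniform on $\mathcal N(z_{I_i})$. Let $\pi$ be the law of the output of $A_m$ on this block. It does not depend on $V$.

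If $\tau$ entries of the actual block were altered, then $\pi(\hat h)\ge(1-\varepsilon)^m(\varepsilon/q)^\tau$. The indices are independent of $(S,S')$, so $\mathbb E\tau\le\varepsilon m$. Hence
$$\mathbb E\log\frac1{\pi(\hat h)}\le2\varepsilon m+\varepsilon m\log(q/\varepsilon)\le3\varepsilon m\log(q/\varepsilon). \tag{9}$$

Apply Theorem 3 conditionally to the sample $V$ and the prior $\pi$. That bound is uniform in $h$, so it applies to $\hat h$ however the adversary made $\hat h$ depend on $V$. The theorem now follows from (8), (9) and $\bar r(v)\le2\bar r(n)$. $\square$

**Remark: A single learner.** Suppose we know only that $m$ clean observations give excess risk $\alpha\ge\varepsilon$. We may take $r=1$ below $m$ and $r=\alpha$ from $m$ on, so that $\bar r(n)\le n^{-1/2}+\alpha+m/n$. Theorem 4 then gives excess risk $O(\alpha)$ with
$$n=O\Big(\frac1{\alpha^2}+\frac m\alpha\big(1+\varepsilon\log(q/\varepsilon)\big)\Big).$$
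This is linear in $m$ and in $\log q$, where [4] gives $O(m^4\log^2q/\alpha^4)$.

**Remark: Label flipping.** With $q$ labels, the choice $m=\lfloor n/2\rfloor$ gives excess risk $O(\bar r(n)+\varepsilon\log(q/\varepsilon))$, whatever the size of the instance space.

## 4 Matching Lower Bounds

In this section contamination is unrestricted, and the bounds apply to all learners.

**Theorem 5.** *There are universal constants $C_1\ge1$ and $c>0$ with the following property. Let $0<\varepsilon\le\alpha\le1/32$, let $J\ge32\alpha/\varepsilon$ be an integer, and let $b\ge C_1\log J$. Then there is a finite learning problem with $\log|\mathcal Z|\le b$ such that:*

1. *it has rate $r(m)=\min\{\alpha,\,C_1\sqrt{\alpha J/m}\}$ for $m\ge1$;*
2. *if $n\le c\,\frac J\alpha\big(1+\frac{\varepsilon b}\alpha\big)$, then every learner has expected excess risk at least $\alpha/32$ for some distribution and some adaptive adversary.*

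*Proof.* **The problem.** Put
$$B=\lfloor b\rfloor,\qquad p=\frac{\varepsilon}{64\alpha},\qquad t=\Big\lceil\frac{4\alpha}p\Big\rceil,\qquad\beta=\frac{\alpha}{pJ}.$$
Then $t\le1/(4p)=16\alpha/\varepsilon\le J$. Call the elements of $[J]$ *classes*, and divide them into $G=\lceil J/t\rceil$ *groups* of size at most $t$. Note that $G\beta\le2\alpha/(pt)\le1/2$.

The domain consists of

- *keys* $(j,s)$, with a class $j\in[J]$ and a *name* $s\in\mathbb F_2^B$;
- *tests* $[g,y]$, with a group $g\in[G]$ and a vector $y\in\mathbb F_2^B$;
- one null point.

We take $C_1$ large enough that
$$\log|\mathcal Z|\le\log(3J\,2^B)\le b,\qquad G\,2^{-B/4}\le\tfrac14,\qquad3G\,2^{-B/2}\le\tfrac12. \tag{10}$$

One hypothesis, denoted $\star$, has loss $\alpha$ everywhere. The others are the vectors $h\in(\mathbb F_2^B\cup\{\bot\})^J$, with the following losses.

- On the key $(j,s)$, the loss is $0$ if $h_j=s$, is $1/2$ if $h_j=\bot$, and is $1$ otherwise.
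- On the test $[g,y]$, the loss is $1$ if some class $j$ of group $g$ has $h_j\ne\bot$ and $\langle y,h_j\rangle=1$. It is $0$ otherwise.
- On the null point, the loss is $0$.

**Proof of part 1.** Returning $\star$ gives excess risk at most $\alpha$. We may therefore assume that $m\ge J/\alpha$. Split the sample into two parts, of sizes $m_1,m_2\ge m/3$.

Call $s$ a *candidate* for class $j$ if more than a third of the keys of class $j$ in the first part have name $s$. Let $\mathcal H_1$ consist of $\star$ and all vectors whose entries are candidates or $\bot$. Then $|\mathcal H_1|\le3^J+1$.

Fix any $h\ne\star$, and replace its non-candidate names by $\bot$. This does not increase the loss on any test. For a class $j$ with $h_j\ne\bot$, let $p_+$ be the mass of the key $(j,h_j)$, and let $p_-$ be the mass of the other keys of class $j$. Replacing $h_j$ increases the risk on keys by $(p_+-p_-)/2$, so only the case $p_+>p_-$ matters.

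Let $N_+$ and $N_-$ be the corresponding counts in the first part. The probability of replacement is
$$\mathbb P(2N_+\le N_-)\le\mathbb E(5/4)^{N_--2N_+}=\Big(1+\frac{p_-}4-\frac{9p_+}{25}\Big)^{m_1}\le e^{-m_1p_+/10}.$$
The expected increase is thus at most $\frac12p_+e^{-m_1p_+/10}\le2/m_1$ per class. Hence
$$\mathbb E\min_{\mathcal H_1}L_P\le L^*+2J/m_1.$$

Let $\hat h$ minimize over $\mathcal H_1$ the empirical risk $L_T$ on the second part $T$. For $0<\lambda\le1$, a variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\lambda\xi}\le\exp(-\lambda(1-\lambda/2)\mathbb E\xi)$. So, given $\mathcal H_1$,
$$\mathbb E\max_{\mathcal H_1}\big\{(1-\lambda/2)L_P-L_T\big\}\le\frac{\log|\mathcal H_1|}{\lambda m_2}.$$
It follows that
$$\mathbb EL_P(\hat h)\le(1+\lambda)\min_{\mathcal H_1}L_P+\frac{2\log|\mathcal H_1|}{\lambda m_2}.$$
The minimum is at most $\alpha$, because $\star\in\mathcal H_1$. Taking $\lambda=\sqrt{J/(\alpha m)}$ and using $J/m\le\sqrt{\alpha J/m}$ proves part 1.

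**Proof of part 2.** Take $c=1/5000$.

Suppose first that $B<64\alpha/\varepsilon$. Then $n\le J/(2\alpha)$, and no corruption is needed. Draw independent uniform names $s_j$. Put mass $\alpha/J$ on each key $(j,s_j)$ and the rest on the null point, so that $L^*=0$. Each class is unseen with probability at least $1/2$, and the learner then fails to output its name with probability at least $1/2$. The risk is at least $\alpha/(2J)$ times the number of such failures. Its expectation is therefore at least $\alpha/8$.

From now on, suppose that $B\ge64\alpha/\varepsilon$. Then $t\le B/4$. Also $1+\varepsilon b/\alpha\le3\varepsilon B/\alpha$, so $n\beta\le192cB\le B/24$.

*The distribution.* Declare each class *fake* independently with probability $p$, and let $\Phi$ be the set of fake classes. Give each *real* class $j\notin\Phi$ an independent uniform name $s_j$.

An observation from $P$ is generated by first drawing a *type*. Each class has probability $\alpha/J$, each group has probability $\beta$, and the remaining probability goes to the null type. The observation is then formed as follows.

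- A real class $j$ yields the key $(j,s_j)$.
- A fake class, or the null type, yields the null point.
- A group $g$ yields $[g,y]$, where $y$ is uniform among the vectors orthogonal to all real names of that group.

Listing the real names, with $\bot$ elsewhere, has zero risk. Thus $L^*=0$.

*The adversary.* We may give the adversary the types, since it can draw them from their conditional law given $S$. For each fake class $j$, it independently draws $s_j$ uniformly among the vectors orthogonal to all *sampled* tests of the group of $j$.

Let $S^\circ$ be the sample in which every observation of a fake type $j$ is replaced by $(j,s_j)$. Let $N_j$ be the number of observations whose type is class $j$. The adversary outputs $S^\circ$ on the event
$$E=\Big\{\sum_{j\in\Phi}N_j\le\varepsilon n\Big\},$$
and outputs $S$ otherwise. If $h^\circ$ is the learner's output on $S^\circ$, then its expected excess risk is at least $\mathbb E[L_P(h^\circ)\mathbf 1_E]$.

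*Typical types.* Call the sequence of types *typical* if $\sum_jN_j\le8\alpha n$ and each group has at most $B/4$ sampled tests. The first condition fails with probability at most $1/8$. The second fails for a given group with probability at most $(4en\beta/B)^{B/4}\le2^{-B/4}$. By (10), the types are typical with probability at least $1/2$.

The types are independent of $\Phi$. We fix a typical sequence for the rest of the proof.

*Fake and real names look alike.* Let $\Omega$ be the event that, in every group, all the names are linearly independent and the sampled test vectors are linearly independent.

Fix $\Phi$ and one group. Generate its real names, then its tests, then its fake names. Each vector is uniform in a subspace of dimension at least $3B/4$, and each of the two lists has at most $B/4$ members. Hence each of the three stages creates a dependence with probability at most $2^{-B/2}$. By (10), $\mathbb P(\Omega\mid\Phi)\ge1/2$.

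Given $\Phi$, the law of the names and tests is invariant under $s\mapsto As$, $y\mapsto A^{-\top}y$, with a separate invertible matrix $A$ for each group. These maps act transitively on the configurations in $\Omega$ in which all names of a group are orthogonal to all its tests. To see this, extend the names to a basis of the common kernel of the tests, and complete it with vectors dual to the tests. In this basis the configuration has a standard form.

Therefore, given $\Phi$ and $\Omega$, the configuration is uniform on a set that does not depend on $\Phi$. The sample $S^\circ$ is a function of the configuration and the types alone. It follows that
$$\mathbb E[L_P(h^\circ)\mathbf 1_E]\ge\tfrac12\,\mathbb E_0[L_P(h^\circ)\mathbf 1_E], \tag{11}$$
where under $\mathbb E_0$ the configuration has this uniform law, and $\Phi$ is independent of the configuration and of $h^\circ$.

*Every choice is costly.* Under $\mathbb E_0$, fix the configuration and $h^\circ$, and average over $\Phi$. Markov's inequality gives $\mathbb P_0(E)\ge1-8\alpha p/\varepsilon=7/8$. If $h^\circ=\star$, the average of $L_P(h^\circ)\mathbf 1_E$ is thus at least $7\alpha/8$.

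Suppose that $h^\circ\ne\star$. Call a class *light* if $N_j\le\varepsilon n/2$. At most $16\alpha/\varepsilon\le J/2$ classes are not light. For a light class $j$ there are two cases.

- If $h^\circ_j\ne s_j$, the keys of class $j$ contribute at least $\alpha/(2J)$ to the risk whenever $j\notin\Phi$. Since $\mathbb P_0(E,\ j\notin\Phi)\ge1/2$, the average contribution is at least $\alpha/(4J)$.

- If $h^\circ_j=s_j$, let $E_j$ be the event that $j$ is the only fake class in its group and that $\sum_{i\in\Phi\setminus\{j\}}N_i\le\varepsilon n/2$. Then $E_j\subset E$, and
$$\mathbb P_0(E_j)\ge p\,(1-tp-16\alpha p/\varepsilon)\ge p/2.$$
On $E_j$, the name $s_j$ lies outside the span of the real names of its group. A fresh test of that group therefore rejects it with probability $1/2$. The average contribution is at least $(p/2)(\beta/2)=\alpha/(4J)$.

Within a group the events $E_j$ are disjoint, so all these contributions add. Their sum is at least $\alpha/8$.

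By (11) and the probability of typical types, the expected excess risk is at least $\alpha/32$ on average over $P$. The same bound therefore holds for some fixed $P$. $\square$

We now combine the upper and lower bounds.

**Corollary 2.** *For each $a\in(0,1/2]$ there is a constant $C_a$ with the following property. Let $D\ge1$ and $m(\alpha)=D\alpha^{-1/a}$, and suppose that*
$$C_a\varepsilon\le\alpha\le1/C_a,\qquad m(\alpha)\ge C_a/\varepsilon,\qquad b\ge C_a\log m(\alpha).$$
*For each learning problem, consider the least sample size at which some learner has expected excess risk at most $\alpha$ against all distributions and all adaptive adversaries. Its supremum over the problems with $\log|\mathcal Z|\le b$ and rate $\min\{1,(D/m)^a\}$ equals*
$$m(\alpha)\Big(1+\frac{\varepsilon b}\alpha\Big)$$
*up to factors that depend only on $a$.*

*Proof.* For the upper bound, apply Theorem 4 with $q=e^b$, and note that $\log(q/\varepsilon)\le2b$. Take $m$ to be a sufficiently large multiple of $m(\alpha)$, and $n$ a sufficiently large multiple of $m(1+\varepsilon b/\alpha)$. By (2), each of the four terms is then at most $\alpha/4$.

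For the lower bound, apply Theorem 5 at accuracy $\alpha'=64\alpha$, with
$$J=\big\lfloor\alpha'D(C_1\alpha')^{-1/a}\big\rfloor.$$
Its hypotheses hold when $C_a$ is large, and $J/\alpha'$ is within a factor depending only on $a$ of $m(\alpha)$. Since $a\le1/2$, the resulting problem has rate at most
$$C_1\alpha'\min\Big\{1,\sqrt{\tfrac J{\alpha'm}}\Big\}\le C_1\alpha'\Big(\frac J{\alpha'm}\Big)^a\le\Big(\frac Dm\Big)^a.$$
For all $n\le c(J/\alpha')(1+\varepsilon b/\alpha')$, every learner has worst-case expected excess risk at least $2\alpha$. $\square$

Since $m(\alpha)\ge\alpha^{-2}$, the condition $m(\alpha)\ge C_a/\varepsilon$ is automatic for $\alpha\le\sqrt{\varepsilon/C_a}$. On an infinite domain, no amount of data need suffice.

**Corollary 3.** *For $0<\varepsilon\le\alpha\le1/32$, there is a countable problem with rate $\alpha\min\{1,C/\sqrt{\varepsilon m}\}$ on which, at every sample size, every learner has worst-case expected excess risk at least $\alpha/32$ under adaptive contamination.*

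*Proof.* Use the construction of Theorem 5 with $J=\lceil32\alpha/\varepsilon\rceil$, and let names and test vectors be arbitrary finitely supported binary sequences. The proof of part 1 does not involve their length. For each $n$, the proof of part 2 applies to the sequences supported on the first $B$ coordinates, with $B$ sufficiently large. $\square$

**Remark: Cost of robustness.** Taking $\alpha=1/32$ shows that for every small $\varepsilon$, some learnable problem has constant error under adaptive contamination, however large the sample. Against an oblivious adversary, the same problem has limiting error at most $2\varepsilon$. All the hard distributions above have optimal risk zero, and the adversary only overwrites null points.

## 5 Conclusion

For proper, distribution-free learning with a bounded loss and a power-law rate, adaptive contamination multiplies the worst-case sample complexity by $1+\varepsilon\log|\mathcal Z|/\alpha$. Running the clean learner on one bootstrap block attains this, and no algorithm improves on it in the range of Corollary 2. The polynomial loss in the sample size that occurs in testing and estimation does not occur here. The reason is that learnability already controls the lower deviations of near-optimal hypotheses, so each bit that the outliers leak costs only $O(1/n)$ in risk.

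Our guarantees are in expectation. The lower bound does not cover coarse accuracies with $m(\alpha)\ll1/\varepsilon$, at which a typical block contains no outlier. Theorem 4 remains valid there, but we do not know the optimal rate. It is also open whether Theorem 3 has an analogue for problems that can only be learned improperly.
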